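# How Many Samples Does a Learned Transform Need? Minimax Rates for Tightened $f$-Divergence Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the domain discrepancy obtained by optimizing a variational $f$-divergence bound over a critic and over a monotone transform $\tau$ of its loss. Cheng et al. (2026) learn both $\tau$ and $f$, but their finite-sample guarantees hold both fixed. We determine, up to absolute constants, the minimax error of estimating the optimized discrepancy for every convex generator $f$, every VC dimension $d\ge2$ and every sample size $n\ge d$. The plug-in estimator attains it for all generators simultaneously. The error is $\sqrt{d/n}$ for Jensen–Shannon and $(d\log(en/d)/n)^{\min(\beta,1-\beta)}$ for a Cressie–Read order $\beta\in(0,1)$. It is infinite for all other orders unless the range of $\tau$ is restricted, in which case the same formula gives the sharp dependence on the range. General monotone transforms cost at most a factor $\sqrt{\log\log(n/d)}$ more than affine transforms of a 0–1 loss, and this factor is attained. The hard instances come from linear regression over the 2-adic integers.

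## 1. Introduction

Guarantees for unsupervised domain adaptation (UDA) bound the target risk using a discrepancy between the two domains. The discrepancy is restricted to a hypothesis class so that it can be estimated from unlabeled samples. For the classical discrepancy of Ben-David et al. (2010), the error is of order $\sqrt{d/n}$ in VC dimension $d$.

Later work made the discrepancy more expressive. Acuna et al. (2021) built it from an arbitrary $f$-divergence, and Wang and Mao (2024) added a scale parameter. Following Birrell et al. (2022), Cheng et al. (2026) pass the loss through a learned monotone Lipschitz transform $\tau$, obtaining a tighter variational representation (Tighter-VR). They also select $f$ from the Cressie–Read family using the data.

Their estimation bound is proportional to the Lipschitz constants of one fixed pair $(\tau,f^*)$, so it says nothing about the tightest discrepancy in the family. This raises a question: *once the transform is fully optimized, which divergences can still be estimated, and how accurately?*

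We answer it with a single formula, which depends on $f$ through its increments at likelihood ratios $0$ and $\infty$.

**Contributions.** (i) We bound the plug-in error simultaneously over all generators and critics (Theorem 3.2). (ii) We prove a matching lower bound for every generator and every estimator (Theorem 3.3). (iii) We determine the cost of general monotone transforms relative to binary losses (Theorem 3.5). (iv) We characterize the generators that retain the rate $\sqrt{d/n}$ and compute the rates of the usual divergences (Corollary 4.1).

## 2. The $f$-Divergence and the Fully Tightened Discrepancy

Write $P$ for the target distribution, $Q$ for the source distribution, and $P\phi$ for $\int\phi\,dP$. We observe $n$ independent points from each, with empirical measures $\hat P,\hat Q$. The constants $c,C$, and those implicit in $\asymp$, are absolute. We assume the usual measurability conditions for suprema.

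A *generator* is a convex function $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$. Nonnegativity is no restriction, since subtracting a tangent at $1$ only translates $\tau$ below. Put
$$f^*(v)=\sup_{r>0}\{rv-f(r)\},\qquad f^\diamond(r)=rf(1/r),$$
and define $f(0)$ and $f^\diamond(0)$ as limits. We say that $f$ has *finite range* if both are finite.

For a real-valued score $g$ and a class of scores $\mathcal G$, define
$$D_f^g(P\|Q)=\sup_\tau\{P\tau(g)-Qf^*(\tau(g))\},\qquad D_f^{\mathcal G}=\sup_{g\in\mathcal G}D_f^g.\tag{1}$$
Here $\tau$ is nondecreasing and takes finitely many values in the domain of $f^*$. By bounded convergence, we get the same supremum from nondecreasing Lipschitz maps into compact subintervals of that domain. Thus, for
$$\mathcal G_h=\{x\mapsto\ell(h(x),h'(x)):h'\in\mathcal H\},$$
Eq. (1) is the discrepancy of Cheng et al. (2026, Eq. (4)) maximized over $\tau$. Any class of nonnegative scores containing $0$ has this form, with $h=0$ and the absolute loss.

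The *lower sets* of $g$ are the sets $\{g<t\}$ and $\{g\le t\}$, for $t\in[-\infty,\infty]$. They form a chain $\mathcal A_g$. The *dimension* of $\mathcal G$ is the VC dimension of $\bigcup_{g\in\mathcal G}\mathcal A_g$.

## 3. Estimating the Fully Tightened Discrepancy

We first express (1) through lower sets and then state matching finite-sample bounds. Proofs appear in Appendix B.

### 3.1. Population Representation

By convexity, there are measures $\mu,\mu^\diamond$ on $(0,1]$ such that
$$qf(p/q)=\int(sq-p)_+\,\mu(ds)+\int(sp-q)_+\,\mu^\diamond(ds),\qquad p,q\ge0,\tag{2}$$
where $0f(p/0)=pf^\diamond(0)$ (Liese & Vajda, 2006). The next lemma is a form of the classical link between isotonic regression and ROC curves (Barlow & Brunk, 1972; Reid & Williamson, 2011).

**Lemma 3.1.** *Let*
$$\Gamma(s)=\sup_{A\in\mathcal A_g}\{sQ(A)-P(A)\},\qquad\Gamma^\diamond(s)=\sup_{A\in\mathcal A_g}\{sP(A^c)-Q(A^c)\}.$$
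*Then $D_f^g(P\|Q)=\int\Gamma\,d\mu+\int\Gamma^\diamond\,d\mu^\diamond$. In particular, $D_f^g(P\|Q)=D_{f^\diamond}^{1-g}(Q\|P)$.*

### 3.2. Finite-Sample Bounds

For $0<t\le1$, define
$$\omega_f(t)=f(0)-f(t)+f^\diamond(0)-f^\diamond(t)=\int\min(s,t)\,(\mu+\mu^\diamond)(ds).$$
Let $n\ge d\ge1$ and $\epsilon=d/n$. Let $J$ be the largest integer with $(J+1)2^J\le n/d$, so that
$$\tfrac14\le\epsilon(J+1)2^J\le1,\qquad2^{-J}\asymp\epsilon\log(e/\epsilon).\tag{3}$$
The rate is
$$\boxed{\ \mathcal E_f(n,d)=\Big(\frac dn\sum_{j=0}^J\ \max_{j\le k\le J}2^k\,\omega_f(2^{-k})^2\Big)^{1/2}.\ }\tag{4}$$

**Theorem 3.2** (Plug-in bound). *Let $\mathcal G$ have dimension at most $d$. For any $P,Q$, with probability at least $1-e^{-2d}$, every generator $f$ of finite range and every $g\in\mathcal G$ satisfy*
$$\big|D_f^g(\hat P\|\hat Q)-D_f^g(P\|Q)\big|\le C\,\mathcal E_f(n,d).$$

Taking suprema gives the same bound for $\mathcal G$ and all its subclasses. Since $d$ is only an upper bound on the dimension, it can be increased to obtain higher confidence.

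For a known class $\mathcal G$, consider the infimum of all $\eta$ such that some estimator is within $\eta$ of $D_f^{\mathcal G}(P\|Q)$ with probability at least $3/4$, for every $P,Q$. We use the convention $|\infty-\infty|=0$. Let $\mathfrak M_f(n,d)$ be the supremum of this error over classes of dimension at most $d$.

**Theorem 3.3** (Minimax rate). *For every generator $f$ and all $n\ge d\ge2$,*
$$c\,\mathcal E_f(n,d)\le\mathfrak M_f(n,d)\le C\,\mathcal E_f(n,d).$$
*In particular, $\mathfrak M_f(n,d)=\infty$ unless $f$ has finite range.*

*Remark* 3.4 (Interpretation of Theorem 3.3). The index $k$ corresponds to likelihood ratios near $2^{\pm k}$. In the lower bound, each dyadic scale supplies an allowance of order $d/n$ for an undetectable perturbation, measured in $\chi^2$ divergence. The allowance from scale $j$ can be spent at any scale $k\ge j$. This produces both the sum and the maximum in (4).

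**Binary losses.** On a $\{0,1\}$-valued score, every transform is affine. Let $\mathfrak M_f^{\rm bin}$ be the minimax error when only classes of such scores are allowed.

**Theorem 3.5** (Binary case, 0–1 loss). *For every generator $f$ and all $n\ge d\ge2$,*
$$\mathfrak M_f^{\rm bin}(n,d)\asymp\max_{0\le k\le J}\sqrt{\epsilon(k+1)2^k}\ \omega_f(2^{-k}).\tag{5}$$
*Consequently $\mathfrak M_f\le C\sqrt{\log(J+2)}\,\mathfrak M_f^{\rm bin}$. There is a generator for which, for all $n\ge d\ge2$,*
$$\mathfrak M_f^{\rm bin}\asymp\sqrt\epsilon,\qquad\mathfrak M_f\asymp\sqrt{\epsilon\log(J+2)}.$$

## 4. Adaptive Selection of $f$-Divergence

In practice, $\tau$ is confined to a compact interval. Restricting it to $[-B,B]$ is equivalent to replacing $f$ by
$$f_B(r)=\sup_{|v|\le B}\{rv-f^*(v)\}.$$
Indeed, $f_B^*$ equals $f^*$ on $[-B,B]$, equals $f^*(-B)$ below that interval, and is infinite above it. Theorem 3.3 therefore covers this case too.

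**Corollary 4.1.** *Let $n\ge d\ge2$. As $n/d\to\infty$, the error $\mathfrak M_f$ tends to zero if and only if $f$ has finite range. It is $O(\sqrt{d/n})$ if and only if*
$$\sum_{j\ge0}\ \sup_{k\ge j}2^k\omega_f(2^{-k})^2<\infty.$$
*With $\gamma=\min(\beta,1-\beta)$ and $B\ge1$, the following orders hold with absolute constants.*

| Divergence | $\omega_f(s)$ | $\mathfrak M_f(n,d)$ |
|---|---|---|
| Total variation | $s$ | $\sqrt\epsilon$ |
| Jensen–Shannon | $s\log(e/s)$ | $\sqrt\epsilon$ |
| Cressie–Read, $0<\beta<1$ | $s^\gamma/\gamma$ | $(\epsilon\log(e/\epsilon))^\gamma/\gamma$ |
| Cressie–Read, $\beta\notin(0,1)$ | $\infty$ | $\infty$ |
| Pearson, $\lvert\tau\rvert\le B$ | $\min(B^2s,B)$ | $\min\{B,\sqrt{\epsilon B^3\log(eB)}\}$ |
| KL, $\lvert\tau\rvert\le B$, $\epsilon Be^B\le1$ | $\log(1+e^Bs)$ | $\sqrt{\epsilon Be^B}$ |

Pearson's divergence is the default in Cheng et al. (2026). For one fixed transform from $[0,1]$ onto $[0,B]$, their Lemma 3.5 multiplies the Rademacher complexity by a factor of order at least $B^2$. The optimal coefficient of $\sqrt{d/n}$ is $B^{3/2}\sqrt{\log(eB)}$, even with the transform learned.

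The event in Theorem 3.2 does not depend on $f$, so any rule may select $\beta$ and $B$ from the same samples.

**Corollary 4.2.** *Let $\ell$ be a metric, let $y_t$ be the target labeling function, and let $\bigcup_h\mathcal G_h$ have dimension at most $d$. With probability at least $1-e^{-2d}$,*
$$P\tau(\ell(h,y_t))\le Qf^*(\tau(\ell(h,h^*)))+D_f^{\mathcal G_h}(\hat P\|\hat Q)+L\,P\ell(h^*,y_t)+C\,\mathcal E_f(n,d).$$
*This holds simultaneously for all $h,h^*\in\mathcal H$, all $f$ of finite range, all $L>0$, and all nondecreasing $L$-Lipschitz maps $\tau$ into a compact subinterval of the domain of $f^*$.*

## 5. Other Related Work

**Divergence Estimation.** Nguyen et al. (2010) analyze variational estimators under conditions on the density ratio. McAllester and Stratos (2020) show that distribution-free lower confidence bounds on KL divergence are at most logarithmic in the sample size, and the infinite rates above have the same cause. Liu (2021) studies a divergence given by ROC arc length, and Gui et al. (2024) use isotonic density ratios for robust risk evaluation. The total variation rate above is classical. We know of no earlier minimax characterization of (1) for general $f$.

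**Empirical Processes.** Classes of finite dimension in our sense are called VC-major. Giné and Koltchinskii (2006) bound their localized suprema using envelopes. Baraud (2016, Theorem 2) obtains order $\sigma\log^{3/2}(e/\sigma)\sqrt{d/n}$ at radius $\sigma$ without a small envelope. Matching rates require the exponent $1/2$, so Appendix A proves the form we need. It adapts the polynomial method of Hanneke et al. (2026), and uses the normalized maximum likelihood of Shtarkov (1987) in a fingerprint argument modeled on the container method (Saxton & Thomason, 2015).

**Lower Bounds.** We use the $\chi^2$ mixture method (Ingster & Suslina, 2003). The overlap calculation resembles the one for paths in a tree (Arias-Castro et al., 2008). The dimension bound for submodules is a known property of non-archimedean convexity (Chernikov & Mennen, 2023).

## 6. Conclusion

We determined the minimax error of the fully tightened discrepancy for every $f$-divergence. The plug-in estimator is optimal up to absolute constants, and its guarantee survives data-driven selection of the generator. Within the Cressie–Read family, Hellinger distance ($\beta=1/2$) has the fastest rate under an unrestricted transform.

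**Limitations.** The rates are worst-case over distributions and classes, and the constants are not optimized. We study the maximum over $\tau$ that defines Tighter-VR, not the training dynamics of Cheng et al. (2026), whose algorithm takes descent steps in $\tau$. The lower bounds concern estimation of the discrepancy, not the best achievable target risk.

## A. Technical Lemmas

Let $\mathcal C$ be a family of subsets of $[n]$ with VC dimension at most $d$. For $v\in\mathbb R^n$, write $\|v\|^2=\frac1n\sum_xv(x)^2$. For $T\subset\mathbb R^n$, let $\mathcal R(T)=\mathbb E\sup_{v\in T}|\frac1n\sum_x\rho_xv(x)|$, where the $\rho_x$ are independent uniform signs.

Besides Sauer's lemma and symmetrization, we use three standard results.

- **Haussler (1995).** For $E\subset[n]$ and $0<\eta\le1$, the traces of $\mathcal C$ on $E$ split into at most $(C/\eta)^d$ groups of Hamming diameter at most $\eta|E|$.
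- **Dudley (1967).** If $T$ lies in the ball of radius $\sigma$ and has packing numbers $K(r)$, then $\mathcal R(T)\le Cn^{-1/2}\int_0^\sigma\sqrt{\log(2K(r))}\,dr$.
- **Bousquet (2002).** Let $Z=\sup|\hat P\phi-P\phi|$ over a class of $[0,1]$-valued functions with $P\phi^2\le v$. With probability at least $1-e^{-x}$, we have $Z\le C(\mathbb EZ+\sqrt{vx/n}+x/n)$.

**Lemma A.1.** *Let $0<m_1\le\dots\le m_k\le n$. Let $F$ consist of the $x\in[n]^k$ such that, for each $j$, the set $\{x_1,\dots,x_j\}$ lies in a member of $\mathcal C$ of size at most $m_j$. Then*
$$|F|\le(n/m_1)^{20d}\prod_{j=1}^k(10m_j).$$

*Proof.* Put $N=10d$. Let $Z\subset[n]^N$ be nonempty, and suppose that the entries of each tuple in $Z$ lie in a member of $\mathcal C$ of size at most $m$. A *line* of $Z$ is a set $\{z'\in Z:z'_{-i}=z_{-i}\}$ with $z\in Z$.

*Step 1: some line has at most $5m$ points.* Suppose not. Draw $Y$ uniformly from $Z$ and, independently, a uniform subset $S\subset[N]$. As a function of $(S,Y_S)$, choose $A\in\mathcal C$ of size at most $m$ containing the entries of $Y_S$. Set $S'=\{i:Y_i\in A\}\supseteq S$.

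For $i\notin S$, conditioning on $S$ and $Y_{-i}$ shows that $Y_i\in A$ with probability at most $1/5$. Hence $\mathbb E|S'\setminus S|\le N/10$. Fix a value of $Y$ for which this inequality holds conditionally.

Let $\mathsf h$ be binary entropy. By Sauer's lemma, $S'$ has entropy at most $N\mathsf h(1/10)$ bits. By subadditivity and concavity, so does $S'\setminus S$. These two sets determine $S$, so $N\le2N\mathsf h(1/10)<0.94N$, a contradiction.

*Step 2: every real function on $Z$ is a sum of terms $z_i^{\alpha-1}\psi(z_{-i})$ with $1\le\alpha\le\min(5m,n)$.* This is the peeling argument of Hanneke et al. (2026). Choose $z$ on a line with at most $5m$ points. Lagrange interpolation along that line represents $1_{\{z\}}$ on $Z$ in the required form. By induction on $|Z|$, represent the given function on $Z\setminus\{z\}$, and then correct its value at $z$.

*Step 3: a spanning set.* We proceed through stages $j=1,\dots,k$. After stage $j$, every function on $F$ is written as a sum of terms
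$$\psi\big((x_i)_{i\notin I}\big)\prod_{i\in I}x_i^{\alpha_i-1},\qquad I\subset[j],\quad|[j]\setminus I|<N.$$
Initially $I$ is empty. If a term has $|[j]\setminus I|=N$ at the start of stage $j$, apply Step 2 to $\psi$ on the projection of $F$ onto $[j]\setminus I$, separately for each value of $(x_{j+1},\dots,x_k)$. In each resulting term, one index $i$ joins $I$, with $\alpha_i\le\min(5m_j,n)$.

After stage $k$, expand each $\psi$ in monomials of individual degrees below $n$. Thus the functions on $F$ are spanned by the monomials $\prod_ix_i^{\alpha_i-1}$ with $\alpha\in[n]^k$ and
$$\#\{i\le j:\alpha_i>5m_j\}<N\quad\text{for every }j.$$
Hence $|F|$ is at most the number of such $\alpha$. Each satisfies
$$\sum_i\log_+\frac{\alpha_i}{5m_i}=\int_{m_1}^n\#\{i:m_i\le s<\alpha_i/5\}\,\frac{ds}s\le N\log\frac n{m_1}.$$
Their number is therefore at most
$$(n/m_1)^{2N}\prod_i\sum_{\alpha\ge1}\min\{1,(5m_i/\alpha)^2\}\le(n/m_1)^{2N}\prod_i(10m_i).\qquad\square$$

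**Lemma A.2.** *Let $T\subset[0,1]^n$ and $0<\sigma\le1$. Suppose that $\|v\|\le\sigma$ and $\{v>t\}\in\mathcal C$ for all $v\in T$ and $t\in\mathbb R$. Then $\mathcal R(T)\le C\sigma\sqrt{d\log(e/\sigma)/n}$.*

*Proof.* We may assume that $T$ contains a nonzero vector. Put $\lambda=1+\lceil\log_2(1/\sigma)\rceil$, $k=d\lambda$ and $p_v=v^2/(n\sigma^2)$.

*Step 1: a likelihood sum.* We show that
$$\sum_{x\in[n]^k}\ \sup_{v\in T}\prod_{i=1}^kp_v(x_i)\le M^k,\qquad M=260\cdot4^{21}.\tag{6}$$
Given $v$, set $A_j=\{v>2^{-j}\}$ for $1\le j<\lambda$, and $A_\lambda=[n]$. The *level* of a point is the least $j$ for which it belongs to $A_j$. At level $j$ we have $v\le2^{1-j}$.

Round $|A_j|$ up to a number $m_j\in\{n4^{-u}:0\le u\le\lambda\}$. There are at most $\binom{2\lambda}\lambda\le4^k$ profiles $(m_j)$. Since $m_j\le4|A_j|+n4^{-\lambda}$ and $\sum_j4^{1-j}|A_j|\le(\frac{16}3+1)n\sigma^2$, each profile satisfies
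$$\sum_j4^{1-j}m_j\le26n\sigma^2.$$
Fix a profile and levels $j_1,\dots,j_k$. After sorting the coordinates by level, Lemma A.1 shows that at most $4^{20k}\prod_i(10m_{j_i})$ tuples have these levels under some $v$ with this profile. For such a tuple and such a $v$, the product in (6) is at most $\prod_i4^{1-j_i}/(n\sigma^2)$. Summing over levels and profiles proves (6).

*Step 2: a common envelope.* Normalize the summands of (6) to a distribution $\pi$ on words of length $k$. Write $\pi(w)$ for the probability of a prefix $w$, and $q_w$ for the conditional law of the next letter. Fix $0<\zeta<1$. Call $w$, with $|w|<k$ and $\pi(w)>0$, *good for $v$* if the set $\{p_v>Mq_w\}$ has $p_v$-mass at most $\zeta$.

Fix $v$ and start from the empty word. While the word is shorter than $k$ and not good, append a letter from $\{p_v>Mq_w\}$ with probability proportional to $p_v$. If any letter is appended, $p_v$ has total mass above $\zeta$. By (6), every visited word therefore satisfies
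$$\pi(w)\ge M^{-k}\zeta^{k-|w|}\prod_ip_v(w_i)>0.\tag{7}$$
The process cannot reach length $k$, since that would give $\prod_ip_v(w_i)>M^k\pi(w)$, contrary to (7). It visits $w$ with probability at most $\zeta^{-|w|}\prod_ip_v(w_i)\le(M/\zeta)^k\pi(w)$. Hence the words good for $v$ have total weight at least $(\zeta/M)^k$.

All words shorter than $k$ have total weight $k$. So, among any $K$ vectors of $T$, at least $K(\zeta/M)^k/k$ share a good word $w$. With $G=\sigma\sqrt{nMq_w}$, these vectors satisfy
$$\|v-\min(v,G)\|\le\sqrt\zeta\,\sigma,\qquad\|G\|=\sqrt M\sigma.$$

*Step 3: packing.* Suppose that the $K$ vectors have pairwise distances above $\delta\sigma$, where $0<\delta\le1$. Take $\zeta=\delta^2/16$. The truncations $u=\min(v,G)$ from Step 2 then have pairwise distances above $\delta\sigma/2$.

We round geometrically, as in Giné and Koltchinskii (2006). Put $\eta=\delta/(8+2\sqrt M)$ and $t_i=(1+\eta)^{-i}$, up to the first index $R$ with $t_R\le\eta\sigma$. Set $t_{R+1}=0$. Then
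$$\bar u=\sum_{i=1}^R(t_i-t_{i+1})1\{u>t_i\}$$
satisfies $\|u-\bar u\|\le2\eta\sigma$. The sets $\{u>t_i\}$ are traces of $\mathcal C$ on $E_i=\{G>t_i\}$. Split them into at most $(C/\eta^2)^d$ groups of diameter at most $\eta^2|E_i|$.

If $u,u'$ share a group for every $i$, the inequality $(\bar u-\bar u')^2\le|\bar u^2-\bar u'^2|$ gives
$$\|\bar u-\bar u'\|^2\le\frac{\eta^2}n\sum_i(t_i^2-t_{i+1}^2)|E_i|\le\eta^2M\sigma^2.$$
Then $\|u-u'\|\le\delta\sigma/2$, so $u=u'$. It follows that $K(\zeta/M)^k/k\le(C/\eta^2)^{dR}$, and hence
$$\log K\le Cd\log(e/\sigma)\,\delta^{-1}\log^2(e/\delta).$$
Dudley's bound completes the proof. $\square$

**Lemma A.3.** *Let $\mathcal G$ have dimension at most $d$. Let $\mathcal K$ consist of the functions $\psi\circ g$ with $g\in\mathcal G$ and $\psi:\mathbb R\to[0,1]$ monotone in either direction. With probability at least $1-e^{-2d}/2$,*
$$|\hat P\phi-P\phi|\le C\sqrt{\epsilon v\log(e+1/v)}$$
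*for all $\phi\in\mathcal K$ and $v\ge2^{-J}$ such that $\min(P\phi^2,\hat P\phi^2)\le v$.*

*Proof.* For $0\le j\le J$, let $Z_j$ be the supremum of $|\hat P\phi-P\phi|$ over $\phi\in\mathcal K$ with $P\phi^2\le2^{-j}$. The class $\mathcal K$ is closed under squaring, so these functions satisfy $\hat P\phi^2\le2^{-j}+Z_j$. Symmetrization, Lemma A.2 for each direction of monotonicity, and Jensen's inequality give
$$\mathbb EZ_j\le C\sqrt{\epsilon(j+1)(2^{-j}+\mathbb EZ_j)}.$$
Since $\epsilon(j+1)\le2^{-j}$, we obtain $\mathbb EZ_j\le C\sqrt{\epsilon(j+1)2^{-j}}$. Apply Bousquet's inequality with $x=3d(j+1)$. Outside an event of probability $\sum_je^{-3d(j+1)}\le e^{-2d}/2$,
$$Z_j\le C\sqrt{\epsilon(j+1)2^{-j}}\quad\text{for all }j\le J.\tag{8}$$

Now suppose that $\hat P\phi^2\le2^{-j}<P\phi^2$. Choose $i<j$ with $2^{-i-1}<P\phi^2\le2^{-i}$. Applying (8) to $\phi^2$ gives $2^{-i-1}\le2^{-j}+C2^{-(i+j)/2}$. Thus $2^{-i}\le C2^{-j}$, and $|\hat P\phi-P\phi|\le Z_i\le C\sqrt{\epsilon(j+1)2^{-j}}$ in this case too. Finally, take the largest $j\le J$ with $\min(v,1)\le2^{-j}$. $\square$

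## B. Proofs

### B.1. Proof of Lemma 3.1

First let $g$ take finitely many values. Consider the lower boundary, from $(0,0)$ to $(1,1)$, of the convex hull of the points $(Q(A),P(A))$, $A\in\mathcal A_g$. It may end in a vertical segment. Its vertices divide the values of $g$ into consecutive blocks $I$ with increasing ratios
$$r_I=P(I)/Q(I)\in[0,\infty].$$
Values that are null under both measures are attached to a neighboring block. Let $r$ be the nondecreasing function of $g$ that equals $r_I$ on block $I$. We call it the *pooled ratio*.

The suprema defining $\Gamma$ and $\Gamma^\diamond$ are attained at vertices of this boundary. Hence
$$\Gamma(s)=\sum_I(sQ(I)-P(I))_+,\qquad\Gamma^\diamond(s)=\sum_I(sP(I)-Q(I))_+,$$
and the first supremum is attained at $\{r<s\}$. By (2), the sum of the two integrals is $\sum_IQ(I)f(r_I)$.

Choose $\tau$ on block $I$ to be a subgradient of $f$ at $r_I$, taking limits when $r_I\in\{0,\infty\}$. This shows that $D_f^g$ is at least that sum.

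Conversely, suppose that $Q(I)>0$. Every lower set satisfies $P(A\cap I)\ge r_IQ(A\cap I)$, with equality when $A\supseteq I$. Summation by parts gives $P(\tau(g)1_I)\le r_IQ(\tau(g)1_I)$ for nondecreasing $\tau$. By Fenchel's inequality, the block contributes at most $Q(I)f(r_I)$ to (1). If $Q(I)=0$, use $\tau\le f^\diamond(0)$ instead.

For general $g$, both sides are the suprema of their values over finite subchains of $\mathcal A_g$. For (1), this is the definition. For the integrals, take increasing finite subchains whose points $(Q(A),P(A))$ become dense in the set of all such points, and use monotone convergence. $\square$

### B.2. Proof of Theorem 3.2

Work on the event of Lemma A.3 for both samples. In this proof, $(P,Q)$ and $(P',Q')$ denote the population and empirical pairs, in either order. By (1), it suffices to treat finite-valued nondecreasing functions of scores in $\mathcal G$.

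We show that $\int(\Gamma-\Gamma')\,d\mu\le C\mathcal E_f$. The other integral in Lemma 3.1 is handled by exchanging the domains and reversing the score.

Let $r$ be the pooled ratio for $(P,Q)$. We have $\Gamma(s)-\Gamma'(s)\le s$, and also
$$\Gamma(s)-\Gamma'(s)\le s(Q-Q')(r<s)+(P'-P)(r<s).$$
Use the first bound for $s\le2^{-J}$ and the second otherwise. Put $s_u=2^{-\min(2^u-1,J)}$. For integers $u\ge0$ with $2^u-1<J$, define
$$\phi_u=\int_{(s_{u+1},s_u]}1\{r<s\}\,\mu(ds).$$
Lemma A.3 with $v=1$ gives
$$\int(\Gamma-\Gamma')\,d\mu\le\omega_f(2^{-J})+C\sqrt\epsilon\,\omega_f(1)+\sum_u(P'-P)\phi_u.\tag{9}$$
By (3) and (4), the first two terms are at most $C\mathcal E_f$.

Write $\Lambda_j=\max_{j\le k\le J}2^k\omega_f(2^{-k})^2$, which is positive unless $f\equiv0$. For $2^{-J}\le t\le2^{-j}$,
$$\mu((t,1])\le\omega_f(t)/t\le\sqrt{2\Lambda_j/t}.$$
Consequently,
$$\phi_u^2\le2\Lambda_{2^u-1}\,\frac{1\{r<s_u\}}{\max(r,s_{u+1})}.$$
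Let $W_u$ be the $P$-expectation of the last fraction. Since $P(I)=r_IQ(I)$ on blocks with finite ratio, and $s_{u+1}\le s_u/2$,
$$\sum_uW_u=Q\Big[\sum_u\frac{r\,1\{r<s_u\}}{\max(r,s_{u+1})}\Big]\le3.$$

Apply Lemma A.3 to $\phi_u\sqrt{s_{u+1}/(2\Lambda_{2^u-1})}\in\mathcal K$, with $v=s_{u+1}(W_u+2^{-u})+2^{-J}$. Here $\log(e+1/v)\le C2^u$, so
$$|(P'-P)\phi_u|\le C\sqrt{\epsilon2^u\Lambda_{2^u-1}}\ \sqrt{W_u+2^{-u}+2^{-J}/s_{u+1}}.$$
The expressions under the second root sum to at most $7$. Since $\Lambda_j$ is nonincreasing, $\sum_u2^u\Lambda_{2^u-1}\le2\sum_{j\le J}\Lambda_j$. Cauchy–Schwarz now bounds the last term of (9) by $C\mathcal E_f$. $\square$

### B.3. Proof of Theorem 3.3

The upper bound follows from Theorem 3.2. We prove the lower bound.

**Step 1: the class.** Let $\mathbb Z_2$ be the ring of 2-adic integers, and let $U$ be the Haar probability measure on $\mathbb Z_2^d$. For $\theta\in\mathbb Z_2^{d-1}$, put
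$$L_\theta(x)=x_0+\sum_{i=1}^{d-1}\theta_ix_i.$$
Let $\nu_\theta(x)\in\{0,1,\dots,\infty\}$ be the exponent of the largest power of $2$ dividing $L_\theta(x)$. The class $\mathcal G$ consists of the scores $g_\theta=2^{-\nu_\theta}$, which are the 2-adic absolute residuals of linear predictors.

The nonempty lower sets of $g_\theta$ are the submodules $A_m^\theta=\{\nu_\theta\ge m\}$, and $U(A_m^\theta)=2^{-m}$. Any $d+1$ points satisfy a nontrivial linear relation over $\mathbb Q_2$. Dividing by a coefficient of largest absolute value expresses one point as a $\mathbb Z_2$-combination of the others. Every submodule containing the others contains that point, so $\mathcal G$ has dimension at most $d$.

The points $z_m=(2^m,0,\dots,0)$ satisfy $\nu_\theta(z_m)=m$ for every $\theta$.

**Step 2: undetectable perturbations.** Let $\xi\ge-1$ be bounded, with $U\xi(\nu_\theta)=0$. Define
$$P_\theta=(1+\xi(\nu_\theta))U,\qquad\Delta_m=(U-P_\theta)(A_m^\theta).$$
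The second moment of $\mathbb E_U[\xi(\nu_\theta)\mid L_\theta\bmod2^t]$ is
$$V_t=\sum_{m<t}2^{-m-1}\xi(m)^2+2^t\Delta_t^2.$$
Neither $\Delta_m$ nor $V_t$ depends on $\theta$, and $V_0=0$. Suppose that
$$V_t\le\epsilon t/20\quad\text{for all }t\ge1.\tag{10}$$

Draw $\theta,\theta'$ independently from Haar measure. Let $t$ be the largest integer with $\theta\equiv\theta'\pmod{2^t}$. It takes any given value $t$ with probability at most $2^{-(d-1)t}$.

Under $U$, the difference $L_{\theta'}-L_\theta$ is uniform on $2^t\mathbb Z_2$. It does not involve $x_0$, so it is independent of $L_\theta$. Therefore $U[\xi(\nu_\theta)\xi(\nu_{\theta'})]=V_t$. Since (10) gives $nV_t\le(d-1)t/10$,
$$\chi^2\big(\mathbb E_\theta P_\theta^{\otimes n}\,\big\|\,U^{\otimes n}\big)=\mathbb E(1+V_t)^n-1\le\sum_{i\ge1}2^{-i}(e^{i/10}-1)<\tfrac14.$$
The total variation distance is thus at most $1/4$. For any fixed source $Q$, no test separates $U$ from all the $P_\theta$ with error probabilities at most $1/4$. When $D_f^{\mathcal G}(U\|Q)$ is finite, it follows that
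$$2\mathfrak M_f\ge\inf_\theta D_f^{\mathcal G}(P_\theta\|Q)-D_f^{\mathcal G}(U\|Q).\tag{11}$$

Until Step 6, assume that $f$ has finite range. We will support $Q$ on finitely many points $z_m$, $m\ge1$, and arrange that all $\Delta_m\ge0$. Under $(U,Q)$, all scores then have the same discrepancy. For the score $g_\theta$, passing from $U$ to $P_\theta$ decreases neither $\Gamma$ nor $\Gamma^\diamond$. Write $\Gamma_0$ and $\Gamma_1$ for its function $\Gamma$ under these two targets. By Lemma 3.1 and (11),
$$2\mathfrak M_f\ge\int(\Gamma_1-\Gamma_0)\,d\mu.\tag{12}$$
Put $\omega_0(t)=f(0)-f(t)=\int\min(s,t)\,\mu(ds)$.

**Step 3: emptying one set.** Let $m=J+8$, let $Q$ be the point mass at $z_m$, and let $P_\theta=U(\cdot\mid\nu_\theta<m)$. All $\Delta_t$ are nonnegative. Since $m2^m>128/\epsilon$,
$$V_t\le4\cdot2^{\min(t,m)-2m}\le\frac{4t}{m2^m}\le\frac{\epsilon t}{32}\qquad(t\ge1).$$
Here $\Gamma_0(s)=(s-2^{-m})_+$ and $\Gamma_1(s)=s$. By (12) and concavity of $\omega_0$,
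$$2\mathfrak M_f\ge\omega_0(2^{-m})\ge2^{-8}\omega_0(2^{-J}).\tag{13}$$

**Step 4: perturbing many scales.** Put $a_k=\mu([2^{-k},1])$. Let $b_0,\dots,b_J\ge0$ satisfy $\sum_{k<t}b_k\le t$ for every integer $t\ge1$. We claim that
$$\mathfrak M_f\ge c\sqrt{\epsilon S},\qquad S=\sum_{k=0}^Jb_k2^{-k}a_k^2.\tag{14}$$

Assume that $S>0$, and let $w_k=b_k2^{-k}a_k^2/S$. Discard the indices with $w_k\le\epsilon b_k2^{k-1}$. By (3), their total weight is at most $1/2$. For each remaining index, define the integer $m_k$ by
$$2^{-m_k}<w_k2^{-k}\le2^{1-m_k}.$$
Then $m_k\ge k+1\ge b_k$. Among indices with the same $m_k$, keep only the largest. By a geometric sum, it carries at least a quarter of their weight. We obtain a set $K$ on which the $m_k$ are distinct and $\sum_{k\in K}w_k\ge1/8$.

Choose a probability measure $Q$ on $\{z_{m_k}:k\in K\}$ with $Q(z_{m_k})\ge w_k$. To obtain $P_\theta$ from $U$, move mass
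$$\delta_k=\tfrac1{50}\sqrt{\epsilon b_k2^{-m_k}}$$
from $\{\nu_\theta=m_k\}$ to $\{\nu_\theta=0\}$, for each $k\in K$. Thus $\xi(m_k)=-2^{m_k+1}\delta_k$, $\xi(0)=2\sum_k\delta_k$, and $\xi=0$ elsewhere. Since $\epsilon b_k<2^{2-m_k}$ on $K$, we have $\xi\ge-1$.

For $t\ge1$,
$$0\le\Delta_t=\sum_{m_k\ge t}\delta_k\le\frac{\sqrt\epsilon}{50}\sum_{m\ge t}\sqrt{m2^{-m}}\le\frac7{50}\sqrt{\epsilon t2^{-t}}.$$
Also $\sum_{m_k<t}b_k\le t$. Hence
$$V_t=2\Delta_1^2+\sum_{m_k<t}2^{m_k+1}\delta_k^2+2^t\Delta_t^2\le\frac{\epsilon(49+2t+49t)}{2500}\le\frac{\epsilon t}{25},$$
which verifies (10).

It remains to bound the gap in (12). The supremum defining $\Gamma_0(s)$ is attained, because $Q$ is supported on finitely many $z_m$. If $k\in K$ and $s\ge2^{-k}$, then
$$sQ(z_{m_k})>2^{-m_k}=U(A_{m_k}^\theta).$$
So $A_{m_k}^\theta$ has a larger value of $sQ-U$ than every smaller lower set. Moreover, $A_1^\theta$ has a larger value than $A_0^\theta$. Every maximizer is therefore a set $A_m^\theta$ with $1\le m\le m_k$. Evaluating $sQ-P_\theta$ on a maximizer gives
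$$\Gamma_1(s)-\Gamma_0(s)\ge\sum_{k\in K:\,2^{-k}\le s}\delta_k.$$
By (12),
$$2\mathfrak M_f\ge\sum_{k\in K}\delta_ka_k\ge\frac1{50}\sqrt{\frac{\epsilon S}2}\sum_{k\in K}w_k.$$
This proves (14).

**Step 5: recovering the formula.** Since $\omega_0(t)=\int_0^t\mu([s,1])\,ds$, we have $\omega_0(2^{-k})\le\omega_0(2^{-J})+\sum_{k<i\le J}2^{-i}a_i$. Therefore
$$2^{k/2}\omega_0(2^{-k})\le2^{J/2}\omega_0(2^{-J})+3\max_{k\le i\le J}2^{-i/2}a_i.\tag{15}$$
For each $j\le J$, choose $k(j)\in[j,J]$ maximizing $2^{-k}a_k^2$. Set $b_k=\#\{j:k(j)=k\}$. These numbers satisfy the constraint of Step 4, because $k(j)\ge j$.

By (3) and (15), formula (4) with $\omega_0$ in place of $\omega_f$ is at most $\omega_0(2^{-J})+3\sqrt{\epsilon S}$. By (13) and (14), this is at most $C\mathfrak M_f$.

Lemma 3.1 gives $\mathfrak M_f=\mathfrak M_{f^\diamond}$, so the same bound holds with $f^\diamond(0)-f^\diamond(t)$ in place of $\omega_0(t)$. Formula (4) is subadditive in $\omega_f$. Hence $\mathcal E_f\le C\mathfrak M_f$.

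**Step 6: infinite range.** By symmetry, assume that $f(0)=\infty$. Take $P_\theta$ from Step 3 and $Q=U$. Then $D_f^{\mathcal G}(U\|U)=0$. Under $(P_\theta,U)$, the score $g_\theta$ has $\Gamma(s)\ge s2^{-m}$, so its discrepancy is infinite. Eq. (11) gives $\mathfrak M_f=\infty$. $\square$

### B.4. Proof of Theorem 3.5

Denote the right side of (5) by $\mathcal B$.

For the upper bound, assume that $f$ has finite range and work on the event of Lemma A.3 for both samples. For a binary score, $\Gamma(s)=(sQ(A)-P(A))_+$ with $A=\{g=0\}$. Let $k\le J$ be the largest integer with $\min(P(A),\hat P(A))\le2^{-k}$.

For $s\le2^{-k-1}$, the population and empirical versions of $\Gamma(s)$ both vanish if $k<J$, and differ by at most $s$ if $k=J$. For larger $s$, they differ by at most
$$Cs\sqrt\epsilon+C\sqrt{\epsilon(k+1)2^{-k}}.$$
Integrate, using (3) and $\mu((2^{-k-1},1])\le2^{k+1}\omega_f(2^{-k})$. The error is at most $C\mathcal B$. The $\mu^\diamond$ integral is symmetric.

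For the lower bound, use Steps 3 and 6 of B.3, and Step 4 with a single nonzero value $b_k=k+1$. Each of these arguments obtains its gap from one set $A_m^\theta$, so it applies to the binary scores $1\{\nu_\theta<m\}$. Thus
$$\mathfrak M_f^{\rm bin}\ge c\,\omega_0(2^{-J})+c\max_{k\le J}\sqrt{\epsilon(k+1)2^{-k}}\,a_k.$$
Multiplying (15) by $\sqrt{\epsilon(k+1)}$ and using symmetry gives $\mathfrak M_f^{\rm bin}\ge c\mathcal B$.

Finally, $\epsilon\Lambda_j\le\mathcal B^2/(j+1)$, so $\mathcal E_f\le C\mathcal B\sqrt{\log(J+2)}$. For the generator
$$f(r)=\sum_{i\ge0}\frac{2^{i/2}}{\sqrt{i+1}}\,(2^{-i}-r)_+,$$
we have $2^k\omega_f(2^{-k})^2\asymp1/(k+1)$. Eqs. (4) and (5) give the two stated rates. $\square$

### B.5. Proof of Corollary 4.1

By (3), $\mathcal E_f^2\le\max_{k\le J}2^{k-J}\omega_f(2^{-k})^2$. This tends to zero when $f$ has finite range, since then $\omega_f(0+)=0$. The criterion for the rate $\sqrt{d/n}$ follows from (4) by monotone convergence. For total variation and Jensen–Shannon, direct calculation gives the listed $\omega_f$, and the series converges.

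The Cressie–Read generator is $f_\beta(r)=(r^\beta-\beta r+\beta-1)/(\beta(\beta-1))$, with limits at $\beta=0,1$. It satisfies $f_\beta^\diamond=f_{1-\beta}$ and has finite range exactly when $0<\beta<1$. In that case,
$$\omega_{f_\beta}(s)=\frac{s^\beta+s^{1-\beta}-s}{\beta(1-\beta)}\asymp\frac{s^\gamma}\gamma.$$
Each maximum in (4) has order $2^{J(1-2\gamma)}/\gamma^2$, and (3) gives the rate.

For Pearson's generator $(r-1)^2/2$, we have $f_B^\diamond(s)=B-s(B+B^2/2)$ when $s\le1/(1+B)$. Also $f_B(0)-f_B(s)\le s$. Hence $\omega_{f_B}(s)\asymp\min(B^2s,B)$. The sum in (4) has order $(J+1)2^JB^2$ if $2^J\le B$, and order $B^3\log(eB)$ otherwise.

For the KL generator $r\log r-r+1$, the function $f_B^\diamond(s)$ equals $B-s(e^B-1)$ for $s\le e^{-B}$, and $s-1-\log s$ for $e^{-B}\le s\le1$. Also $f_B(0)-f_B(s)\le Bs$. Hence $\omega_{f_B}(s)\asymp\log(1+e^Bs)$. The terms $2^k\omega_{f_B}(2^{-k})^2$ are $O(e^B)$, reach that order when $2^k\asymp e^B$, and then decay geometrically. The condition $\epsilon Be^B\le1$ gives $2^J\ge ce^B$, so the sum in (4) has order $Be^B$. $\square$

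### B.6. Proof of Corollary 4.2

The triangle inequality and the assumptions on $\tau$ give
$$\tau(\ell(h,y_t))\le\tau(\ell(h,h^*))+L\,\ell(h^*,y_t).$$
By (1), the $P$-expectation of the first term on the right is at most $Qf^*(\tau(\ell(h,h^*)))+D_f^{\mathcal G_h}(P\|Q)$. Apply Theorem 3.2 to $\bigcup_h\mathcal G_h$. $\square$
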